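# MINIMAX SMOOTHING PARAMETER SELECTION FOR SCORE ESTIMATION UNDER ARBITRARY DEPENDENCE

Claude

*Autonomous unpublished manuscript*

We study the choice of the smoothing parameter in the score estimation step of adaptive estimation. The joint density of the $n$ errors is assumed only to have finite Fisher information, and the loss is the squared error of the score at the observed vector. For any family of bounded smooth candidates whose minimized score matching criterion is bounded and Lipschitz, we determine the minimax regret and a minimax rule exactly, in terms of a Schrödinger operator. For suitably growing convex families of bounded local candidates that satisfy an inverse inequality, such as cubic splines on dyadic grids, we obtain an oracle inequality with leading constant one. For splines, the order of the remainder cannot be improved even for independent errors. No independence, stationarity, mixing or Markov assumption is needed. A penalized fit satisfies the same inequality up to an absolute factor. We also obtain adaptive minimax rates for Gibbs fields of bounded degree with a compactly supported Hölder potential, observed once, and the optimal rate of aggregation for potentials of smoothness greater than three.

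*AMS subject classifications.* Primary 62G05; secondary 62C20, 62F35, 62M40.

*Key words and phrases.* Adaptation, score matching, B-splines, oracle inequality, dependent data, ground state.

## 1. Introduction

Adaptive estimates, as conceived by Stein (1956) and constructed by Stone (1975) and Bickel (1982), rest on an estimate of the score function of the errors. Their performance depends strongly on how much that estimate is smoothed. This paper determines how well the amount of smoothing can be chosen from the data, and shows that the order of the answer does not depend on the errors being independent.

We have the following model in mind.

MODEL (Linear model with an arbitrary error vector)

$$Y_i=X_i^t\beta+e_i,\qquad i=1,\dots,n,$$

where the $X_i$ are uncorrelated, have mean zero and a common covariance $\Sigma>0$, and are independent of $e=(e_1,\dots,e_n)$. The vector $e$ absorbs the intercept. It has an unknown density $f$ on $R^n$ with finite Fisher information and score $\phi=\nabla\log f$.

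The information about $\beta$ that is lost by using an estimate of $\phi$ is bounded by the mean squared error of that estimate (see Section 2). We take this error as the quantity to be minimized.

For iid errors, Hsieh and Manski (1987) and Faraway (1992) proposed empirical choices of the smoothing parameter. Jin (1992) fitted the score directly by B-splines, using the partial integration of Cox (1985), now known as score matching [Hyvärinen (2005)]. He chose the number of knots by a modified cross-validation. Under twelve regularity conditions he proved that the resulting estimate of $\beta$ is adaptive, and that the number of knots lies between a small power of $n$ and $n^{1/7+\varepsilon}$. His stated aim was to select the number of knots that minimizes the error of the score, and these bounds do not say how nearly this is achieved.

Later work includes oracle inequalities in a Gaussian shift model [Dalalyan (2007)], finite sample bounds for location [Gupta, Lee and Price (2023)], monotone score matching [Feng, Kao, Xu and Samworth (2024)] and minimax rates for the score [Wibisono, Wu and Yang (2024)]. All of it uses independent noise. Robinson (2005) allows dependence that a parametric filter removes. Chatterjee (2007) and Dagan, Daskalakis, Dikkala and Kandiros (2021) estimate Ising models from one realization without mixing conditions, but assume that the model is correct. The denoiser of Weissman, Ordentlich, Seroussi, Verdú and Weinberger (2005) allows an arbitrary signal, but needs a known memoryless channel.

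This leaves three questions. How close can an empirical rule come to the best smoothing? Which rule comes closest? And can anything be done for a single vector with unrestricted dependence, where no part of the sample can validate another?

Theorem 1 answers the first two questions for every $n$. Let $M(y)$ be the minimum of the score matching criterion over the candidates when the data are $y$, and suppose that $M$ is bounded and Lipschitz. The minimax regret over all $f$ is then minus the bottom of the spectrum of $-4\nabla^2+M$. It is attained by twice the logarithmic gradient of a generalized ground state. This is a counterpart for score estimation of Shtarkov's (1987) theorem for logarithmic loss.

Theorem 2, our main result, answers the third question for bounded local candidates that satisfy the assumptions of Section 6. For cubic splines with $m$ knots on dyadic grids in a fixed interval, bounded by a multiple of $m$, it gives one estimate $\hat\phi$ such that, for every $f$ with finite Fisher information,

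$$\frac1nE|\hat\phi(e)-\phi(e)|^2\le\min_m\Big\{\frac1n\big(\text{risk of the best such spline}\big)+C\,\frac{m^3}{n}\Big\}.$$

The term $m^3/n$ is the order of the variance that Jin found for iid errors with a smooth positive density. Splines in several neighboring errors are also allowed.

Theorems 3 and 4 give matching lower bounds and two applications. One is the estimation of a nonparametric Gibbs field from a single realization. The other is the price of choosing among $J$ smooth scores, which is polynomial in the sample size even for $J=2$.

The theorems are stated in Section 7 and proved in Sections 8–10. They concern the score and the information in the resulting estimating function. We do not study the distribution of the root of that function.

## 2. Basic setup

Let $\mathscr F$ be the class of densities $f$ on $R^n$ with $\sqrt f\in H^1(R^n)$. Put

$$\phi=\nabla f/f,\qquad I(f)=E|\phi(e)|^2=4\int|\nabla\sqrt f|^2 .$$

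A *field* is a measurable map $\psi:R^n\to R^n$. Any estimate of $\phi(e)$ computed from $e$ is a field, and its risk is

$$R(\psi,f)=E|\psi(e)-\phi(e)|^2.$$

For a $C^1$ field, define the criterion

$$L_\psi(y)=|\psi(y)|^2+2\operatorname{div}\psi(y).$$

Since $f\in W^{1,1}(R^n)$, partial integration gives

$$R(\psi,f)=I(f)+EL_\psi(e)\tag{1}$$

whenever $\psi$ and $\operatorname{div}\psi$ are bounded. If $\psi_i(y)=g(y_i)$, then $L_\psi/n$ is the criterion of Cox and Jin.

In the regression model, the score for $\beta$ is $-X^t\phi(e)$ and the Fisher information is $I(f)\Sigma$. For $\psi\in L^2(f)$, the estimating function $-X^t\psi(Y-X\beta)$ is unbiased. Its information, the covariance of the linear projection of the score on it, is $I(\psi,f)\Sigma$, where

$$I(\psi,f)=\frac{(E\,\psi\cdot\phi)^2}{E|\psi|^2}\ge 2E\,\psi\cdot\phi-E|\psi|^2=I(f)-R(\psi,f).\tag{2}$$

Here $0/0=0$. This holds even when the same residuals are used to fit $\psi$ and to select its smoothing parameter.

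Some procedures return a whole field $\psi_e$ for each value of $e$. For these we also consider the risk at an independent copy $e'$,

$$R^*=E|\psi_e(e')-\phi(e')|^2 .$$

## 3. Relevant notation

A *neighborhood system of size* $\ell$ consists of sets $\mathcal N_i\subset\{1,\dots,n\}$ with $i\in\mathcal N_i$ and $|\mathcal N_i|\le\ell$, such that each index belongs to at most $\ell$ of the sets. A field is *local* if $\psi_i(y)$ depends only on the coordinates in $\mathcal N_i$.

For a local field $\delta$ and $h>0$, let $[\delta_i]_{h,y}^2$ be the average of $\delta_i(y+hz)^2$ over $z\in[-1,1]^{\mathcal N_i}$, the other coordinates of $z$ being zero. Put

$$\|\delta\|_{h,y}^2=\sum_i[\delta_i]_{h,y}^2 .$$

The Euclidean norm is $|\cdot|$, and $\partial^\alpha$ is a partial derivative of order $|\alpha|$. The letter $c$ denotes a positive constant whose value may vary.

## 4. Smoothing on $\phi$

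4.1. *Sieves.* Let $V_1\subset V_2\subset\cdots$ be a finite or infinite sequence of nonempty compact convex subsets of finite dimensional spaces of $C^2$ fields. The level $k$ is the smoothing parameter. Define

$$\mathrm{Bias}(k,f)=\min_{\psi\in V_k}R(\psi,f),\qquad m_k(y)=\min_{\psi\in V_k}L_\psi(y).$$

The criterion is convex in $\psi$, and $L_\psi+L_{\psi'}-2L_{(\psi+\psi')/2}=|\psi-\psi'|^2/2$. Hence

$$|\psi(y)-\psi'(y)|^2\le2\{L_\psi(y)+L_{\psi'}(y)-2m_k(y)\},\qquad\psi,\psi'\in V_k.\tag{3}$$

In particular, all minimizers of $L_\psi(y)$ over $V_k$ take the same value at $y$. We call this value $\hat\phi_k(y)$.

4.2. *Splines.* Fix integers $d,\Delta\ge1$ and $q\ge4$, and a cube $Q\supset[-1,2]^d$. Let $\mathscr C$ be a collection of $N$ *cliques*, that is, ordered $d$-tuples of distinct indices. Assume that each index lies in at most $\Delta$ cliques. For a bounded $C^1$ potential $U$ on $R^d$, define

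$$f_U(y)\propto\exp\Big\{-\sum_{i=1}^n\log\cosh y_i+\sum_{\sigma\in\mathscr C}U(y_\sigma)\Big\},\qquad\psi_U=\nabla\log f_U .$$

The first sum serves only to make $f_U$ integrable. The fields $\psi_U$ are local with $\ell=d\Delta$, where $\mathcal N_i$ consists of $i$ and the indices that share a clique with it.

Put $h_k=2^{-k}/\ell$. Let $\mathscr S_k$ be the span of the tensor product B-splines of degree $q$ with knots in $h_k\mathbb Z$ and support in $Q$. The *spline sieve* is

$$V_k=\{\psi_U:\ U\in\mathscr S_k,\ \max_i\|\psi_{U,i}\|_\infty\le2^k\}.\tag{4}$$

When the cliques are the $n$ singletons, each $f_U$ is an iid law. If also $q=4$, we are fitting the score by a cubic spline with of order $2^k$ knots.

Let $\mathscr H(\gamma,H)$ be the class of potentials supported in $[0,1]^d$ whose derivatives up to order $\lceil\gamma\rceil-1$ are bounded by $H$, and whose derivatives of that order are Hölder continuous with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $H$.

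## 5. Empirical selection of $k$

Let $V$ be any family of $C^1$ fields, each bounded and with bounded derivatives, and let $\mathrm{pen}:V\to R$ be a penalty. Put

$$M(y)=\inf_{\psi\in V}\{L_\psi(y)+\mathrm{pen}(\psi)\},$$

and suppose that $M$ is bounded and Lipschitz. The bottom of the spectrum of $-4\nabla^2+M$ is

$$\lambda=\inf_{u\in H^1,\ \int u^2=1}\int(4|\nabla u|^2+Mu^2)=\inf_{f\in\mathscr F}\{I(f)+EM(e)\}.\tag{5}$$

We shall see that the equation

$$-4\nabla^2u+Mu=\lambda u\tag{6}$$

has a positive $C^2$ solution, which need not be square integrable. The *ground state estimate* is

$$\hat\phi=2\nabla\log u.$$

It combines the candidates instead of picking one of them.

For a sieve we use penalties proportional to the numbers $r_k$ of Section 6, so that $M$ has the form

$$M_C(y)=\min_k\{m_k(y)+Cr_k\}.$$

Equation (6) is posed in $n$ dimensions and is not a practical recipe. We therefore also consider the *penalized fit* $\hat\phi_{\hat k}$, where $\hat k$ is the smallest minimizer of $m_k(e)+Cr_k$.

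## 6. Assumptions

All of the assumptions concern the sieve, which the statistician chooses. We require numbers $D_k,\ell_k,A_k\ge1$ and $h_k>0$ with the following properties.

(A-1) $\dim V_k\le D_k$, and the fields in $V_k$ are local for one neighborhood system of size $\ell_k$.

(A-2) For $\psi\in V_k$, we have $|\psi_i|\le1/(\ell_kh_k)$, and $|\partial^\alpha\psi_i|\le A_kh_k^{-1-|\alpha|}$ for $|\alpha|=1,2$.

(A-3) If $\delta$ is the difference of two fields in $V_k$, then $|\partial^\alpha\delta_i(y)|\le A_kh_k^{-|\alpha|}[\delta_i]_{h_k,y}$ for all $i$, all $y$ and $|\alpha|\le2$.

(A-4) With $b_k=(\ell_kA_k/h_k)^2$, we have $D_{k+1}\ge2D_k$, $\ \ell_k\le\ell_{k+1}\le2\ell_k$, $\ b_k\le b_{k+1}$ and $b_k\le b_1D_k^2$.

We set

$$r_k=D_kb_k .$$

REMARKS. (i) The spline sieve satisfies these conditions with $\ell_k=\ell$, $D_k=\mathrm{vol}(Q)h_k^{-d}$ and $A_k=A(d,\Delta,q)$. Indeed, apart from the fixed term $-\tanh y_i$, each $\psi_i$ is a polynomial on each grid cell, so (A-2) follows from Markov's inequality for polynomials. A closed cell containing $y$ lies in $y+h_k[-1,1]^{\mathcal N_i}$, so (A-3) follows from the equivalence of norms on polynomials of bounded degree. Thus $r_k$ is a constant multiple of $2^{k(d+2)}$.

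(ii) The candidates need not be gradients. The same verification applies to $\psi_i(y)=g(y_i)$, or to $\psi_i(y)=g(y_{i-s},\dots,y_{i+s})$ with $\psi_i=0$ near the ends of the sample, for splines $g$ of degree at least three obeying the first bound in (A-2). Since $\ell_k$ may grow, the number of lags can also be selected. Linear splines are not covered.

(iii) By (A-2), $-2nb_k\le m_k\le3nb_k$. For $C\ge1$, the minimum defining $M_C(y)$ is therefore attained only at levels with $D_k\le D_1+5n$. Let $K$ be the last such level. It follows that $M_C$ is bounded and Lipschitz. Also, the penalized fit needs no preselected range, and requires only $O(\log n)$ minimizations of a convex quadratic over a convex set.

## 7. Main theorems

THEOREM 1 (Exact regret). *Let $V$, $\mathrm{pen}$ and $M$ be as in Section 5, with $M$ bounded and Lipschitz. Then*

$$\inf_{\tilde\phi}\ \sup_{f\in\mathscr F}\Big[R(\tilde\phi,f)-\inf_{\psi\in V}\{R(\psi,f)+\mathrm{pen}(\psi)\}\Big]=-\lambda,$$

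*where the first infimum is over all estimates. It is attained by the ground state estimate, which satisfies $L_{\hat\phi}(y)=M(y)-\lambda$ for every $y$.*

Thus a penalty admits an oracle inequality with leading constant one if and only if $\lambda\ge0$. This condition plays the part that Kraft's inequality plays for penalized likelihood [Barron and Cover (1991)]. The next theorem verifies it.

THEOREM 2 (Oracle inequality). *There are absolute constants $C_0$ and $C_1$ such that, under* (A-1)–(A-4), *the following hold for every $n$ and every $f\in\mathscr F$.*

(i) *The ground state estimate based on $M_{C_0}$ satisfies*

$$R(\hat\phi,f)\le\min_k\{\mathrm{Bias}(k,f)+C_0r_k\}.$$

*Consequently, in the regression model,*

$$I(\hat\phi,f)\ge\max_k\{I(f)-\mathrm{Bias}(k,f)-C_0r_k\}.$$

(ii) *For every $C\ge2C_0$, the penalized fit satisfies*

$$R(\hat\phi_{\hat k},f)\le C_1\min_k\{\mathrm{Bias}(k,f)+Cr_k\}.$$

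The leading constant in (i) matters. Under general dependence, local candidates may miss a fixed fraction of the information, and the bias is then of order $n$. Part (i) says that all of the information $I(f)-\mathrm{Bias}(k,f)$ captured by $V_k$ is still recovered, up to $C_0r_k$. We have not tried to make the constants small.

In the next two theorems, the constants and the meaning of "large" depend only on $d,\Delta,q,Q,\gamma$ and $H$. They do not depend on $n$ or on the arrangement of the cliques.

THEOREM 3. *Consider the spline sieve* (4).

(i) *There are $\varepsilon_0,c>0$ such that, for large $k$ with $2^{kd}\le\varepsilon_0N$, every estimate has risk at least $cr_k$ at some $f_U$ with $\mathrm{Bias}(k,f_U)=0$.*

(ii) *Let $1<\gamma\le q+1$ and $H>0$. For large $N$, the minimax risk over $\{f_U:U\in\mathscr H(\gamma,H)\}$ is of exact order*

$$N\cdot N^{-2(\gamma-1)/(2\gamma+d)},$$

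*both for $R$ and for $R^*$. For $R$, this order is attained by the estimates of Theorem 2, with $C=2C_0$. For $R^*$, it is attained by a spline valued estimate. None of these estimates depends on $\gamma$ or $H$.*

With singleton cliques, part (i) shows that the remainder in Theorem 2 has the right order even for iid errors. Part (ii) with $d=1$ and $\gamma=3$ gives the rate $n^{-4/7}$ per observation, corresponding to $n^{1/7}$ knots.

Part (ii) places no smallness condition on $H$, so it does not require weak dependence. For such correctly specified fields, the coding device of Besag (1974) supplies conditional independence and suggests another route to upper bounds. That device is not available for a general $f$.

THEOREM 4 (Rate of aggregation). *Let $\gamma>3$ and $H>0$. Let $N$ be large, and let $1\le\log_2J\le N^{d/(2\gamma+d)}$. Then*

$$\sup_{U_1,\dots,U_J\in\mathscr H(\gamma,H)}\ \inf_{\tilde\phi}\ \sup_{f\in\mathscr F}\Big[R(\tilde\phi,f)-\min_jR(\psi_{U_j},f)\Big]\asymp N^{1/\gamma}(\log J)^{1-1/\gamma}.$$

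*The order is unchanged if $f$ is restricted to $\{f_{U_1},\dots,f_{U_J}\}$.*

In Gaussian regression the corresponding price is of order $\log J$ [Tsybakov (2003)]. The larger price here already occurs for iid errors, and dependence does not increase its order.

## 8. The minimax regret

The connection between Fisher information and eigenvalue problems is classical; see, for example, Bickel (1981). The existence of positive solutions of (6) belongs to the Allegretto–Piepenbrink theory [Cycon, Froese, Kirsch and Simon (1987), Chapter 2]. We use the Harnack inequality and the interior gradient and Schauder estimates, as given in Gilbarg and Trudinger (1983).

PROOF OF THEOREM 1. Let $\lambda_j$ be the first Dirichlet eigenvalue of $-4\nabla^2+M$ on the ball of radius $j$ about the origin. Let $u_j$ be its positive eigenfunction with $u_j(0)=1$. Since $C_c^\infty$ is dense in $H^1$, we have $\lambda_j\downarrow\lambda$. By the Harnack and Schauder estimates, a subsequence of the $u_j$ converges locally in $C^2$ to a positive solution $u$ of (6).

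Since $M$ is bounded, the Harnack and gradient estimates on unit balls show that $|\nabla u|/u$ is bounded. So $\hat\phi=2\nabla u/u$ is a bounded $C^1$ field, and

$$L_{\hat\phi}=4\nabla^2u/u=M-\lambda .$$

Its divergence is therefore bounded too. By (1),

$$R(\hat\phi,f)=I(f)+EM(e)-\lambda\le\inf_{\psi\in V}\{R(\psi,f)+\mathrm{pen}(\psi)\}-\lambda .$$

Conversely, suppose that $\tilde\phi$ has regret at most $r<\infty$ at every $f\in\mathscr F$. Take $\varepsilon>0$ and $f=v^2$, where $v\in C_c^\infty$ and $\int v^2=1$. By continuity, the support of $v$ is covered by finitely many open sets $O_j$, on each of which some $\psi_j\in V$ satisfies $L_{\psi_j}+\mathrm{pen}(\psi_j)\le M+\varepsilon$.

Choose $\chi_j\in C_c^\infty(O_j)$ with $\sum\chi_j^2=1$ on the support of $v$. Write $\chi_j^2v^2=a_jf_j$ with $f_j\in\mathscr F$, omitting zero terms. Then $f=\sum a_jf_j$ and $\sum a_j=1$. The expression

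$$R(\tilde\phi,f)-I(f)=\int(|\tilde\phi|^2f-2\tilde\phi\cdot\nabla f)$$

is linear in $f$ and finite at each $f_j$. Therefore

$$-I(f)\le\sum_ja_j\{R(\tilde\phi,f_j)-I(f_j)\}\le\sum_ja_j\int\{L_{\psi_j}+\mathrm{pen}(\psi_j)+r\}f_j\le\int Mf+\varepsilon+r .$$

Taking the infimum over $v$ and $\varepsilon$ gives $r\ge-\lambda$. □

## 9. The oracle inequality

By Theorem 1, we need a lower bound for $I(f)+EM_C(e)$. We obtain it from a randomized rule that nearly minimizes the criterion and whose distribution changes slowly with the data. Constant factors may be lost in the analysis of this rule, because Theorem 1 restores the leading constant one. In this section $c$ is absolute unless stated otherwise.

Consider a rule that, given $e=y$, draws a field $\psi$, possibly with a label, from a distribution $\mu_y$. Suppose that the fields and their first derivatives are uniformly bounded. Suppose also that $\mu_y$ has a positive density with respect to a fixed measure, again written $\mu_y$, which is $C^1$ in $y$ with $\nabla_y\log\mu_y$ bounded. Put

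$$\bar R=E\int|\psi(e)-\phi(e)|^2d\mu_e,\qquad\mathscr I(y)=\int|\nabla_y\log\mu_y|^2d\mu_y .$$

The first lemma is related to the IMS localization formula [Cycon, Froese, Kirsch and Simon (1987), Chapter 3] and to the use of Stein's identity for exponential weights by Leung and Barron (2006).

LEMMA 1. $\quad I(f)+E\int L_\psi(e)\,d\mu_e\ge\bar R/2-2E\mathscr I(e)$.

PROOF. The field $y\mapsto\int\psi(y)\,d\mu_y$ has divergence $\int(\operatorname{div}\psi+\psi\cdot\nabla\log\mu_y)\,d\mu_y$. Apply partial integration to it, and use $\int\nabla\log\mu_y\,d\mu_y=0$. This gives

$$\bar R=I(f)+E\int L_\psi\,d\mu_e+2E\int(\psi-\phi)\cdot\nabla\log\mu_e\,d\mu_e .$$

The last term is at most $\bar R/2+2E\mathscr I$. □

LEMMA 2. *Let $\psi,\psi'\in V_k$.*

(i) *Changing one coordinate of $y$ changes $L_\psi(y)$ by at most $5b_k/\ell_k$.*

(ii) $|\nabla L_\psi(y)-\nabla L_{\psi'}(y)|\le6b_k\|\psi-\psi'\|_{h_k,y}$.

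PROOF. We drop the index $k$. Each coordinate enters at most $\ell$ of the terms $\psi_i^2+2\partial_i\psi_i$. By (A-2), each term ranges over an interval of length at most $5A/h^2$. This proves (i).

For (ii), put $\delta=\psi-\psi'$. By (A-2) and (A-3),

$$\big|\partial_j\{\delta_i(\psi_i+\psi_i')+2\partial_i\delta_i\}\big|\le6A^2h^{-2}[\delta_i]_{h,y},$$

and the left side vanishes unless $j\in\mathcal N_i$. By the Cauchy–Schwarz inequality, the squared norm of the gradient is at most $36\ell^2A^4h^{-4}\|\delta\|_{h,y}^2$. □

Lemma 2 involves the size of $\delta$ near the data, whereas the criterion controls its size only at the data. For iid observations, one compares the two by a law of large numbers for a Gram matrix. The next lemma replaces that step. It shows that the comparison can fail only when $\phi$ is large, and the candidates then have a large loss anyway.

LEMMA 3. *Let $V$ be a family of fields that are local for a system of size $\ell$ and satisfy $|\psi_i|\le B=1/(\ell h)$. Let $w:R^n\to[0,1]$ be measurable, and let $\nu_y$ be a kernel on $V\times V$ with total mass at most $3w(y)$. Suppose that*

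$$w(y)\le c_1w(y'),\qquad\nu_y\le c_1\nu_{y'}$$

*whenever $y$ and $y'$ differ in at most $\ell$ coordinates. Then, with $\delta=\psi-\psi'$ and $c$ depending only on $c_1$,*

$$E\int\|\delta\|_{h,e}^2\,d\nu_e\le c\,E\int|\delta(e)|^2d\nu_e+c\,E\Big\{w(e)\inf_{\psi\in V}|\psi(e)-\phi(e)|^2\Big\}.$$

PROOF. Fix $i$ and $z\in[-1,1]^{\mathcal N_i}$. Put

$$g(y)=\int\delta_i(y)^2d\nu_y,\qquad F(t)=Eg(e+thz),\qquad x_j=(|\phi_j(e)|-B)_+ .$$

Then $0\le g\le12B^2w$. Since $f\in W^{1,1}$, the function $F$ is $C^1$, with $F'(t)=-hE\{g(e+thz)\,z\cdot\phi(e)\}$. Moreover,

$$h|z\cdot\phi(e)|\le1+h\sum_{j\in\mathcal N_i}x_j\le2+h^2\ell\sum_{j\in\mathcal N_i}x_j^2 .$$

Using $g(e+thz)\le12c_1B^2w(e)$, we obtain

$$F'(t)\le2F(t)+\eta_i,\qquad\eta_i=\frac{12c_1}{\ell}\sum_{j\in\mathcal N_i}E\{w(e)x_j^2\}.$$

Gronwall's inequality gives $F(1)\le8\{F(0)+\eta_i\}$. Since $\nu_e\le c_1\nu_{e+hz}$,

$$E\int\delta_i(e+hz)^2d\nu_e\le c_1F(1)\le8c_1\Big\{E\int\delta_i(e)^2d\nu_e+\eta_i\Big\}.$$

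Average over $z$ and sum over $i$. Each $j$ occurs in at most $\ell$ neighborhoods, and $\sum_jx_j^2\le|\psi(e)-\phi(e)|^2$ for every $\psi\in V$. □

We now construct the rule on the levels $k\le K$. Let $\Lambda\ge1$ be an absolute constant, to be fixed later, and put

$$\tau_k=\Lambda b_k,\qquad t_k=D_k\tau_k=\Lambda r_k .$$

By (A-4), $t_{k+1}\ge2t_k$. For $\theta=1,2$, let $\pi^\theta_{k,y}$ be the distribution on $V_k$ with density proportional to $\exp\{-\theta L_\psi(y)/\tau_k\}$ with respect to Lebesgue measure on the affine hull of $V_k$. If $V_k$ is a point, this is a point mass. We often omit $y$. Define

$$G_k=-\tau_k\log\int\exp\{-L_\psi/\tau_k\}\,d\pi_k^1 .$$

This is a smooth substitute for $m_k$, and

$$\nabla G_k=2\int\nabla L_\psi\,d\pi_k^2-\int\nabla L_\psi\,d\pi_k^1.\tag{7}$$

The first inequality of the next lemma is a convexity bound of the kind used by Kalai and Vempala (2006).

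LEMMA 4. *For $\theta=1,2$, we have $\int L_\psi\,d\pi_k^\theta\le m_k+t_k$. Also $m_k\le G_k\le m_k+t_k$.*

PROOF. For real $\theta>0$, let $Z(\theta)=\int_{V_k}\exp\{-\theta(L_\psi-m_k)/\tau_k\}\,d\psi$. For $\theta'>\theta$, contract $V_k$ toward a minimizer by the factor $\theta/\theta'$. The image lies in $V_k$, and by convexity $L_\psi-m_k$ is multiplied by at most $\theta/\theta'$. Hence $Z(\theta')\ge(\theta/\theta')^{D_k}Z(\theta)$.

Thus $\theta^{D_k}Z(\theta)$ is nondecreasing. Its logarithmic derivative gives $\int(L_\psi-m_k)\,d\pi_k^\theta\le t_k/\theta$. The bounds on $G_k$ follow from $L_\psi\ge m_k$ and Jensen's inequality. □

Put $\rho_1=1$ and, for $2\le k\le K$,

$$\xi_k=\frac{G_{k-1}-G_k-4t_k}{\tau_k\sqrt{D_k}},\qquad\rho_k=\frac1{1+\exp(-\xi_k)} .$$

Accept each level $k$ independently with probability $\rho_k$, and let $\kappa$ be the largest accepted level. Then $\kappa=k$ has probability

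$$w_k=\rho_k\prod_{k<l\le K}(1-\rho_l).$$

Draw $\psi$ from $\pi^1_\kappa$, and let $\mu_y$ be the distribution of $(\kappa,\psi)$. This rule meets the conditions of Lemma 1. Where Jin's cross-validation stops at the first failure to improve, this rule looks for the last substantial improvement, in the spirit of Lepski (1990).

LEMMA 5. *There is an absolute constant $c_0\ge1$, not depending on $\Lambda$, such that for every $y$*

$$\int\{L_\psi(y)+t_\kappa\}\,d\mu_y\le\min_{l\le K}\{m_l(y)+c_0t_l\}.$$

PROOF. For $k\ge2$, let $\Gamma_k=m_{k-1}-m_k\ge0$. By Lemma 4, $|G_{k-1}-G_k-\Gamma_k|\le t_k$. So $\Gamma_k\le5t_k+\tau_k\sqrt{D_k}\,\xi_k$. Since $(1-\rho_k)\xi_k\le1$, this gives

$$(1-\rho_k)\Gamma_k\le6t_k.\tag{8}$$

Also, if $\Gamma_k<2t_k$, then $\xi_k<-\sqrt{D_k}$, and so $\rho_k\le\exp(-\sqrt{D_k})$.

By Lemma 4, the integral in the statement is at most $\sum_kw_k(m_k+2t_k)$. Fix $l$. If $\kappa\le l$, then $m_\kappa-m_l=\sum_{\kappa<k\le l}\Gamma_k$. If $\kappa>l$, then $m_\kappa-m_l\le-\Gamma_\kappa$. The event $\kappa<k$ has probability at most $1-\rho_k$, and $w_k\le\rho_k$. Therefore

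$$\begin{aligned}\sum_kw_k(m_k+2t_k)-m_l&\le2t_l+\sum_{2\le k\le l}(1-\rho_k)\Gamma_k+\sum_{k>l}\rho_k(2t_k-\Gamma_k)_+\\&\le14t_l+2\sum_kt_k\exp(-\sqrt{D_k}).\end{aligned}$$

By (A-4), $t_k\le\tau_1D_k^3$ and $\sum1/D_k\le2$. The last sum is thus at most $c\tau_1\le ct_l$. □

LEMMA 6. $\quad E\mathscr I(e)\le c\Lambda^{-2}(Et_\kappa+\bar R)$, *where $c$ does not depend on $\Lambda$.*

PROOF. We have

$$\nabla\log w_\kappa=\sum_{k\ge2}1\{\kappa\le k\}\big(1\{\kappa=k\}-\rho_k\big)\nabla\xi_k .$$

Read from $k=K$ downward, the terms are martingale differences. Moreover, $\nabla\log\pi_\kappa^1$ has mean zero given $\kappa$. Hence

$$\mathscr I=\sum_k\frac{w_k}{2\tau_k^2}\iint|\nabla L_\psi-\nabla L_{\psi'}|^2d\pi_k^1\,d\pi_k^1+\sum_{k\ge2}w_k(1-\rho_k)|\nabla\xi_k|^2 .$$

Define a kernel on $V_k\times V_k$ by

$$\nu_{k,y}=w_k\Big\{\pi_k^1\otimes\pi_k^1+(1-\rho_k)\sum_{\theta=1,2}\pi_{k-1}^\theta\otimes\pi_k^\theta\Big\},$$

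with the second term absent for $k=1$. Its mass is at most $3w_k$. By (7), Jensen's inequality and Lemma 2(ii),

$$\mathscr I(y)\le c\Lambda^{-2}\sum_k\int\|\psi-\psi'\|_{h_k,y}^2\,d\nu_{k,y}.\tag{9}$$

By (3), Lemma 4 and (8),

$$\int|\psi(y)-\psi'(y)|^2d\nu_{k,y}\le w_k\{4t_k+4(1-\rho_k)(\Gamma_k+2t_k)\}\le36w_kt_k.\tag{10}$$

We next check the hypothesis of Lemma 3. It is the stability of exponential weights that is familiar from McSherry and Talwar (2007). Change at most $\ell_k$ coordinates of $y$. For every level $l\ge k-1$ we have $\ell_k\le2\ell_l$. By Lemma 2(i), $L_\psi$ then changes by at most $10b_l$ for $\psi\in V_l$.

It follows that the densities of $\pi_l^\theta$ change by at most an absolute factor, and that $G_l$ changes by at most $30b_l$. For $l\ge\max(k,2)$, each of $\xi_l$, $\log\rho_l$ and $\log(1-\rho_l)$ therefore changes by at most $60/\sqrt{D_l}$. By (A-4), the sum of these bounds is at most an absolute constant. So

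$$w_k(y)\le c\,w_k(y'),\qquad\pi_{k,y}^1\le c\,\pi_{k,y'}^1,\qquad\nu_{k,y}\le c\,\nu_{k,y'}\tag{11}$$

whenever $y$ and $y'$ differ in at most $\ell_k$ coordinates.

Apply Lemma 3 to each term of (9) and use (10). The result follows because $\sum_kE(w_kt_k)=Et_\kappa$ and

$$\sum_kE\Big\{w_k(e)\inf_{\psi\in V_k}|\psi(e)-\phi(e)|^2\Big\}\le\bar R .\qquad\square$$

PROOF OF THEOREM 2. Fix $\Lambda$ so large that Lemma 6 gives $E\mathscr I\le(Et_\kappa+\bar R)/8$, and put $C_0=c_0\Lambda$. By Remark (iii) of Section 6, the right side in Lemma 5 is $M_{C_0}(y)$. Lemmas 1 and 5 now give, for every $f\in\mathscr F$,

$$\tfrac14\bar R+\tfrac34Et_\kappa\le I(f)+EM_{C_0}(e).\tag{12}$$

The left side is nonnegative, so $\lambda\ge0$ by (5). Apply Theorem 1 to $V=\bigcup V_k$, with $\mathrm{pen}(\psi)=C_0r_k$ for the smallest $k$ such that $\psi\in V_k$. Together with (2), this proves (i).

For (ii), put $\Omega=\min_k\{\mathrm{Bias}(k,f)+Cr_k\}$. By (1) and (12),

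$$0\le I(f)+EM_{C_0}\le I(f)+EM_C\le\Omega .$$

Consequently

$$\bar R\le4\Omega,\qquad C_0Er_\kappa\le\tfrac43c_0\Omega,\qquad E(M_C-M_{C_0})\le\Omega.\tag{13}$$

Also $M_C-M_{C_0}\ge(C-C_0)r_{\hat k}\ge C_0r_{\hat k}$, so $C_0Er_{\hat k}\le\Omega$.

Draw $(\kappa,\psi)$ from $\mu_e$, and apply (3) at the level $j=\max(\kappa,\hat k)$. We have $EL_\psi\le EM_{C_0}$ by Lemma 5. Further, $m_{\hat k}\le M_C$ and $m_j\ge M_{C_0}-C_0(r_\kappa+r_{\hat k})$. Hence

$$E|\psi(e)-\hat\phi_{\hat k}(e)|^2\le2E(M_C-M_{C_0})+4C_0E(r_\kappa+r_{\hat k})\le c\,\Omega .$$

Since $\bar R\le4\Omega$, the triangle inequality proves (ii). □

## 10. Optimality of the rates

All of the lower bounds come from one hypercube construction. Constants may now depend on the fixed parameters listed before Theorem 3.

We use the following result of Wu (2006). For a law on $R^n$, let $c_{ij}$ be the supremum of the total variation distance between the conditional laws of $e_i$, given two configurations of the other coordinates that differ only at $j$. If the matrix $(c_{ij})$ has spectral radius at most $1/2$, then every square integrable $F$ satisfies

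$$\operatorname{Var}F\le2\sum_iE\operatorname{Var}(F\mid e_j,\ j\ne i).\tag{14}$$

Fix a nonzero $C^1$ function $\zeta\ge0$ on $R$ that is supported in $[0,1]$. For $h\le1$, consider the $\lfloor1/h\rfloor^d$ cubes of the grid $h\mathbb Z^d$ that lie in $[0,1]^d$. To the cube with lower corner $x^0$, attach the bump $\prod_l\zeta((x_l-x_l^0)/h)$.

Given an integer $1\le D\le\lfloor1/h\rfloor^d$, form $D$ disjoint groups of cubes, of equal and maximal size. Each group has volume between $c/D$ and $1/D$. Let $g_j$ be the sum of the bumps in group $j$, and define

$$U_\omega=a\sum_{j=1}^D\omega_jg_j,\qquad a=\varepsilon\sqrt{D/N},\qquad\omega\in[-1,1]^D .$$

LEMMA 7. *Let $\varepsilon>0$ be sufficiently small, depending on $d$, $\Delta$ and $\zeta$, and let $D\le\varepsilon N$. For either of the risks $R$ and $R^*$, every estimate has risk at least $c\varepsilon^2D/h^2$ at $f_{U_\omega}$ for some $\omega\in\{-1,1\}^D$. Here $c$ depends only on $d$, $\Delta$ and $\zeta$.*

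PROOF. We have $|U_\omega|\le c\varepsilon$. So $c_{ij}\le c\varepsilon$, with $c_{ij}=0$ unless $j\in\mathcal N_i$, and (14) holds for all $\omega$ when $\varepsilon$ is small. Also, the density of each $e_\sigma$ is bounded above and below by positive constants on $[0,1]^d$. Put

$$T_j(y)=\sum_{\sigma\in\mathscr C}g_j(y_\sigma),\qquad W_j(y)=\sum_i\{h\,\partial_iT_j(y)\}^2 .$$

Each of these is a sum of at most $dN$ bounded terms. Each term is nonzero with probability at most $c/D$, and each coordinate enters a bounded number of terms. By (14),

$$\operatorname{Var}T_j\le cN/D,\qquad\operatorname{Var}W_j\le cN/D .$$

There is no cancellation in $\partial_iT_j$, because every nonzero term has the sign of $\zeta'$ at the fractional part of $y_i/h$. Hence

$$EW_j\ge h^2\sum_\sigma E|\nabla g_j(e_\sigma)|^2\ge2c_2N/D$$

for some $c_2>0$. Since $D\le\varepsilon N$, Chebyshev's inequality gives, for small $\varepsilon$,

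$$P(W_j\ge c_2N/D)\ge1/2.\tag{15}$$

We allow the estimate to use both $e$ and an independent copy $e'$. Let $e^*$ be the point at which the loss is evaluated, so that $e^*=e$ for $R$ and $e^*=e'$ for $R^*$.

Fix the coordinates $\omega_{-j}$ other than $\omega_j$, and let $P_\pm$ be the densities of $Z=(e,e')$ for $\omega_j=\pm1$. The derivative of $f_{U_\omega}$ with respect to $\omega_j$ is $a(T_j-ET_j)f_{U_\omega}$, whose $L^1$ norm is at most $c\varepsilon$. So the total variation distance between $P_+$ and $P_-$ is at most $1/4$.

Give $\omega$ the uniform prior on $\{-1,1\}^D$. By (15),

$$\begin{aligned}E\{W_j(e^*)\operatorname{Var}(\omega_j\mid Z,\omega_{-j})\mid\omega_{-j}\}&=\int W_j\frac{2P_+P_-}{P_++P_-}\\&\ge\int W_j\min(P_+,P_-)\ge\frac{c_2N}{4D}.\end{aligned}\tag{16}$$

Now $\phi_i(e^*)=-\tanh e_i^*+a\sum_j\omega_j\partial_iT_j(e^*)$, and at most $\Delta$ terms of this sum are nonzero. For each $j$,

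$$\operatorname{Var}(\phi_i(e^*)\mid Z)\ge a^2\{\partial_iT_j(e^*)\}^2E\{\operatorname{Var}(\omega_j\mid Z,\omega_{-j})\mid Z\}.$$

Sum over the nonzero terms and over $i$, and take expectations. By (16), the Bayes risk is at least

$$\frac{a^2}{\Delta h^2}\cdot D\cdot\frac{c_2N}{4D}=\frac{c_2\varepsilon^2D}{4\Delta h^2}.\qquad\square$$

For the Hölder classes, take $\zeta\in C^\infty$, an integer $1\le D\le N^{d/(2\gamma+d)}$ and $1/h=\lceil(N/D)^{1/(2\gamma)}\rceil$. Then $D\le h^{-d}$, and $D\le\varepsilon N$ for large $N$. Since $ah^{-\gamma}\le2^\gamma\varepsilon$, all of the $U_\omega$ belong to $\mathscr H(\gamma,H)$ when $\varepsilon$ is small. Lemma 7 thus provides $2^D$ members of this class over which the minimax risk is at least

$$cN^{1/\gamma}D^{1-1/\gamma}.\tag{17}$$

PROOF OF THEOREM 3. For (i), let $\zeta$ be the B-spline of degree $q$ with knots $0,1/(q+1),\dots,1$. Take $h=(q+1)h_k$ and $D=\lfloor1/h\rfloor^d$. Then $U_\omega\in\mathscr S_k$. The coordinates of $\psi_{U_\omega}$ are bounded by $1+c\varepsilon/h\le2^k$ for small $\varepsilon$, so $\psi_{U_\omega}\in V_k$. For small $\varepsilon_0$ we have $D\le\varepsilon N$. Lemma 7 applies, and $D/h^2$ is of the order of $r_k$.

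The lower bound in (ii) is (17) with $D=\lfloor N^{d/(2\gamma+d)}\rfloor$.

For the upper bound we use spline quasi-interpolation [Schumaker (1981), Chapter 12]. For $U\in\mathscr H(\gamma,H)$, $1<\gamma\le q+1$ and large $k$, it gives $U_k\in\mathscr S_k$ with

$$\|\nabla U-\nabla U_k\|_\infty\le c2^{-k(\gamma-1)}.$$

Then $\psi_{U_k}\in V_k$ for large $k$. At most $dN$ indices lie in a clique, so $\mathrm{Bias}(k,f_U)\le cN2^{-2k(\gamma-1)}$. Choosing $2^k$ of order $N^{1/(2\gamma+d)}$ gives

$$\Omega\le cN^{(d+2)/(2\gamma+d)},$$

which is the stated order. Theorem 2 proves the assertion for $R$.

For $R^*$, use the field $\bar\psi_e=\int\psi\,d\mu_e$, which belongs to $V_K$ by convexity. Fix $i$, and let $\tilde e$ be $e$ with its coordinates in $\mathcal N_i$ replaced by those of $e'$. By (11), $\mu_e\le c\mu_{\tilde e}$.

Under $f_U$, the conditional density of the coordinates in $\mathcal N_i$, given the others, is within a factor $\exp(2\ell\Delta H)$ of a fixed product density. The same is then true of their marginal density. Hence the density of $\tilde e$ is at most $cf_U$. Since $\phi$ is local, Jensen's inequality gives

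$$\begin{aligned}E\{\bar\psi_{e,i}(e')-\phi_i(e')\}^2&\le cE\int\{\psi_i(\tilde e)-\phi_i(\tilde e)\}^2d\mu_{\tilde e}\\&\le cE\int\{\psi_i(e)-\phi_i(e)\}^2d\mu_e .\end{aligned}$$

Summing over $i$ and using (13), we get $R^*\le c\bar R\le c\,\Omega$. □

REMARK. For singleton cliques and any iid law in $\mathscr F$, the score is local and $\tilde e$ has exactly the law of $e$. The last argument then gives $R^*\le c\,\Omega$ with no further condition. In this case $R^*/n$ is the expected integrated squared error considered by Jin, taken over the whole line.

PROOF OF THEOREM 4. The lower bound is (17) with $D=\lfloor\log_2J\rfloor$, with candidates repeated if necessary. It uses only the laws $f_{U_j}$, at which the best candidate has risk zero.

For the upper bound, put $h=(\log_2J/N)^{1/(2\gamma)}$, so that $h\le N^{-1/(2\gamma+d)}$. For large $N$, the $J$ fields satisfy (A-2) with this $h$, with $\ell=d\Delta$ and with a constant $A$.

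Let $\delta$ be the difference of two of them. On $y+h[-1,1]^{\mathcal N_i}$, the function $\delta_i$ is within $ch^{\gamma-1}$ of its Taylor polynomial at $y$ of degree $\lceil\gamma\rceil-2\ge2$. By the equivalence of norms on polynomials, after enlarging $A$,

$$|\partial^\alpha\delta_i(y)|\le Ah^{-|\alpha|}\big([\delta_i]_{h,y}+h^{\gamma-1}\big),\qquad|\alpha|\le2 .$$

Also $\delta_i=0$ unless $i$ lies in a clique. With $b=(\ell A/h)^2$, the proof of Lemma 2(ii) now gives

$$|\nabla L_\psi-\nabla L_{\psi'}|^2\le72b^2\big(\|\delta\|_{h,y}^2+dNh^{2\gamma-2}\big).$$

Let $\mu_y$ give the $J$ candidates weights proportional to $\exp\{-L_\psi(y)/\tau\}$, where $\tau=\Lambda b$ for a constant $\Lambda\ge1$ to be chosen. The entropy of $\mu_y$ is at most $\log J$, so

$$\int L_\psi\,d\mu_y\le M(y)+\tau\log J,\qquad M=\min_jL_{\psi_{U_j}} .$$

By Lemma 2(i), Lemma 3 applies with $w=1$ and $\nu_y=\mu_y\otimes\mu_y$. Since $E\int|\delta(e)|^2d\nu_e\le4\bar R$, we obtain

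$$E\mathscr I\le c\Lambda^{-2}(\bar R+Nh^{2\gamma-2}).$$

Choose $\Lambda$ so that $c\Lambda^{-2}\le1/4$. Lemma 1 then gives, for every $f\in\mathscr F$,

$$I(f)+EM(e)\ge-\tau\log J-Nh^{2\gamma-2}\ge-cN^{1/\gamma}(\log J)^{1-1/\gamma}.$$

By (5) and Theorem 1 with zero penalty, the minimax regret is at most $cN^{1/\gamma}(\log J)^{1-1/\gamma}$. □
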